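# Widom scaling in homogeneous, weakly saturating excitatory spiking networks of spectral dimension greater than four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling collapse of neural activity is a principal test of criticality in the brain. An approximate renormalization group analysis by Brinkman predicts that the collapse in *in vitro* spiking networks is governed by the spectral dimension of the synaptic weights, with mean-field exponents above dimension four. We prove the mean-field part of this prediction for infinite excitatory networks without refractory self-coupling. The neurons may be indexed by any countable group, with invariant and possibly directed weights, and the firing rate may be any smooth, increasing, bounded concave function that is not linear near threshold. We require the product of the rate's curvature and a spectral constant of the network to be small. We obtain the full scaling function of time, synaptic strength and non-negative input, uniformly up to infinite time. We also show that four cannot be lowered: for each spectral dimension between one and four there is a network on which these conclusions fail, however weak the saturation.

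---

Cultured cortical tissue produces activity whose statistics follow power laws [2], and suitably rescaled measurements of this activity can be made to fall on one curve [3]. In statistical physics such a collapse is the mark of a critical point, and its exponents depend on the dimension of space. A neural circuit has no obvious dimension. To interpret measured exponents, one needs to know which property of the wiring takes its place.

Brinkman [1] proposed an answer for stochastic leaky integrate-and-fire networks. By integrating out the eigenmodes of the synaptic matrix, he argued that the relevant property is the *spectral dimension*, which counts eigenvalues close to that of the homogeneous mode. For *in vitro* networks, which have a silent absorbing state, he derived a Widom scaling form with upper critical dimension four. The derivation uses a local potential approximation in which the eigenvectors drop out, so it leaves open whether eigenvalues alone can decide the critical behavior. A field-theoretic prediction of the same threshold for hierarchical networks appears in [4].

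Rigorous results concern other models on special geometries. On $\mathbb Z^d$ with $d>4$, the lace expansion gives mean-field exponents for spread-out oriented percolation and contact processes [5–7], as well as sharp asymptotics at the critical point [8, 9]. There are related results for long-range lattices [10] and regular trees [11]. A recent alternative to the lace expansion gives near-critical bounds for several equilibrium models, again on $\mathbb Z^d$ [12]. For spiking neurons, the existence of an extinction transition has been proved in a different model [13]. We know of no earlier theorem that derives a scaling function for an absorbing transition from the spectrum of a general network.

In this work we prove such a theorem for homogeneous excitatory networks, without refractory self-coupling and under a weak-saturation condition. We define the model in Sec. I. In Sec. II we state the scaling theorem and a second theorem, which shows that its dimensional threshold is optimal. We apply both to particular networks in Sec. III and discuss their limits in Sec. IV. The appendices contain the proofs.

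## I. Spiking network model

The neurons are the elements of a countable group $\Gamma$ with identity $o$. The weight from neuron $i$ to neuron $j$ is $JP_{ij}$, where $J\ge0$ and $P_{ij}=p(i^{-1}j)$ for a probability distribution $p$. We assume neither symmetry nor finite range. In units of the membrane time constant,

$$dV_t(j)=(\mathcal E-V_t(j))\,dt+J\sum_iP_{ij}\,dn_t(i),\tag{1}$$

where the spike count $n_t(i)$ has intensity $\phi(V_{t-}(i))$. Potentials are measured from the activation threshold, and the baseline satisfies $\mathcal E\ge0$. This is the model of [1] with excitatory weights and without the refractory term. It is a nonlinear Hawkes process on an infinite network [14].

We call $\phi:[0,\infty)\to[0,\infty)$ *admissible* if it is $C^2$, bounded, nondecreasing and concave, with

$$\phi(0)=0,\qquad\phi'(0)=1,\qquad\phi(v)<v\ \text{ for }v>0,\qquad\kappa:=\sup|\phi''|<\infty .$$

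The condition $\phi'(0)=1$ fixes the unit of potential. The *in vitro* sigmoids of [1] with offset $r_0\ge1/2$ are admissible in this unit.

Let $L=I-(P+P^{\mathsf T})/2$, and let $\rho$ be the spectral measure of $L$ at $o$. Our hypothesis on the network is that, for some $d$ and $\sigma$,

$$\rho([0,\lambda])\le\sigma\lambda^{d/2}\quad(0<\lambda\le\tfrac12),\qquad\max_{i,j}P_{ij}\le\sigma .\tag{2}$$

The first inequality says that the spectral dimension is at least $d$. A spectral gap, which is the case $d=\infty$ of [1], allows every $d$.

As in [1], we raise all potentials to a common value $v$ and let the network relax. The observables are

$$\psi(t)=\psi(t;v)=\mathbb E V_t(o),\qquad\nu(t)=\mathbb E\phi(V_t(o)),$$

together with the linear response $m_t(J)=\partial_v\psi(t;0)$ at $\mathcal E=0$.

## II. Widom scaling theory

### A. General theory

Write $\delta=J-J_c$ for the distance from the critical synaptic strength. The scaling form proposed in [1] is

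$$\nu(t)\sim t^{-\beta_*/\nu_*z_*}\,F\big(|\delta|^{\nu_*z_*}t,\ \mathcal E\,t^{\Delta_*/\nu_*z_*}\big),\tag{3}$$

with one branch of $F$ for each sign of $\delta$.

### B. Mean-field scaling theory

If fluctuations are ignored and $\phi$ is expanded to second order, the mean potential obeys a Riccati equation

$$Y'=Ay+axY-bY^2,\tag{4}$$

where $x$ and $y$ are rescaled versions of $\delta$ and $\mathcal E$. Let $Y(s;Y_0)$ be the solution with initial value $Y_0\in[0,\infty]$. The solution that comes down from infinity is $Y(s;\infty)=s^{-1}\mathcal F(xs,ys^2)$, where

$$\mathcal F(x,y)=\frac{ax+\omega\coth(\omega/2)}{2b},\qquad\omega=\sqrt{a^2x^2+4Aby}.\tag{5}$$

This has the form (3) with $\beta_*=1$, $\nu_*z_*=1$ and $\Delta_*=2$.

### C. Renormalized scaling theory

Our main result says that fluctuations change only the four constants $J_c,A,a,b$.

**Theorem 1.** *For each $d>4$ there is $\varepsilon>0$ with the following property. Suppose that the network satisfies (2), that $\phi$ is admissible, and that $\kappa\sigma\le\varepsilon$. Then there are positive constants $J_c,A,a,b$, depending only on $P$ and $\phi$, such that:*

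*(i) For every $v>0$,*

$$\psi(t)=\frac1t\,\mathcal F(\delta t,\mathcal Et^2)+o\Big(\frac1t+|\delta|+\sqrt{\mathcal E}\Big)\tag{6}$$

*as $t\to\infty$, $\delta\to0$ and $0\le\mathcal E\to0$, at arbitrary relative rates. The same formula holds for $J_c\nu(t)$.*

*(ii) For every real $x$, $m_t(J_c+x/t)\to Ae^{ax}$ as $t\to\infty$.*

*(iii) If $\mathcal E=0$ and $J<J_c$, then $\psi(t)$ decays exponentially. The rate is asymptotic to $a(J_c-J)$ as $J\uparrow J_c$.*

At the critical point, (6) gives $\psi(t)\sim1/(bt)$. The theorem also allows us to send $t\to\infty$ first. Activity is therefore self-sustained above $J_c$, at a level asymptotic to $a\delta/b$. At $J_c$, the long-time response to a weak input is asymptotic to $\sqrt{A\mathcal E/b}$. The constant $b$ is positive even when $\phi''(0)=0$, as anticipated in [1].

For a finite nonempty set of neurons $\Omega$, let

$$\Phi(\Omega)=|\Omega|^{-1}\sum_{i\in\Omega,\,j\notin\Omega}P_{ij}$$

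be the fraction of its output that leaves it. The next result needs no small parameter.

**Theorem 2.** *Suppose that $\inf_\Omega|\Omega|^{1/2}\Phi(\Omega)=0$, and let $\phi$ be admissible. Then there is no $J_c>0$ with both of the following properties: statement (ii) holds for some $A,a>0$, and $\sup_tt\psi(t;v)<\infty$ for every $v$ when $J=J_c$ and $\mathcal E=0$.*

The proof of Theorem 1 has four parts.

1. Concavity makes the response to added input submodular (Appendix A). This is a continuous analogue of a theorem of Mossel and Roch [15].
2. The response kernel is submultiplicative in time, and we nearly reverse this inequality entry by entry (Appendix B). Reversed inequalities also underlie [12, 16]. Ours is strong enough to carry Nash's argument [17] from the synaptic matrix to the interacting network, with no Fourier analysis.
3. The critical dynamics has only one well-behaved conserved quantity. It follows that a state of low activity affects the future through a single number, and this yields Eq. (4) (Appendix C). We view the network from a typical active site, as Swart does for the contact process [18].
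4. Comparison arguments extend the result to strong initial stimulation and to arbitrarily long times (Appendix D). The supercritical comparison was suggested by Swart's use of a harmonic function in [19].

Theorem 2 is a hyperscaling argument in the spirit of [20] and is proved in Appendix E.

## III. Scaling analyses of specific networks

### A. Excitatory lattices and other Cayley graphs

If balls of radius $r$ in a Cayley graph contain at least $cr^d$ vertices, then simple random walk returns at time $n$ with probability $O(n^{-d/2})$ [21]. This implies (2) for some $\sigma$. Theorem 1 therefore covers every Cayley graph of growth at least $r^5$, once $\kappa$ is small enough. The graph need not be abelian or amenable.

One can instead fix $\phi$ and spread out the connections. For $p$ uniform on a box of radius $R$ in $\mathbb Z^d$, condition (2) holds with $\sigma=O(R^{-d})$. When $d>4$ and $R$ is large, the theorem applies to the sigmoid used in [1].

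### B. Sparse excitation

On the $k$-regular tree, $P$ has norm $2\sqrt{k-1}/k$. For $k\ge16$, condition (2) thus holds with $\sigma=1/k$ and any $d$. Random $k$-regular networks converge locally to this tree. By Gronwall's inequality, distant neurons have negligible influence over a fixed time, so the population averages converge too. For each admissible $\phi$ and all sufficiently large $k$, Eq. (6) therefore describes excitatory random regular networks in the limit of infinitely many neurons.

### C. Power-law chains

Take $\Gamma=\mathbb Z$ and $p(i)\propto|i|^{-1-2/d}$ for $i\neq0$, with $d>1$. Then $\rho([0,\lambda])\asymp\lambda^{d/2}$, so the spectral dimension is exactly $d$. For $d>4$, Theorem 1 applies when $\kappa$ is small.

An interval of length $R$ has $\Phi=O(R^{-\min(1,2/d)}\log R)$, which is $o(R^{-1/2})$ when $d<4$. Theorem 2 then applies for every admissible $\phi$. Hence the number four in Theorem 1 cannot be lowered.

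## IV. Discussion

For the networks considered here, the eigenvalue distribution and the largest synaptic weight are enough to guarantee mean-field Widom scaling. No information on the eigenvectors is needed. This confirms a central prediction of [1] and extends it to directed connections, for which only the spectrum of the symmetric part enters the hypothesis.

The restrictions are used in essential ways. Refractory and inhibitory couplings destroy the monotonicity on which Appendix A rests. We therefore say nothing about the inhibition-induced anomalous scaling reported in [1], or about *in vivo* networks. We expect the condition $\kappa\sigma\le\varepsilon$ to be unnecessary, but have not removed it. Theorem 2 does not identify anomalous exponents, and it does not cover the nearest-neighbor lattices of dimension two, three or four.

## Appendix A: Response functions and comparison identities

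States are non-negative row vectors, $|V|=\sum_iV(i)$, and a number also denotes the constant state with that value. Put

$$w_k=JP_{k\,\cdot},\qquad\Delta_kF(V)=F(V+w_k)-F(V),\qquad S_tF(V)=\mathbb E_VF(V_t).$$

We write $|\partial F|\le f$ if $F$ is Lipschitz with constant $f(i)$ in coordinate $i$. We write $|\partial^2F|\le K$ if, for all $\xi,\xi'\ge0$, the second difference

$$\nabla^2F(V;\xi,\xi')=F(V+\xi+\xi')-F(V+\xi)-F(V+\xi')+F(V)$$

has modulus at most $\xi K\xi'^{\mathsf T}$. In that case $F$ has Lipschitz partial derivatives. We call $F$ *saturating* if it is nondecreasing and $\nabla^2F\le0$. Throughout, either $f$ is summable, or $f$ is bounded, $\mathcal E=0$ and the states are summable.

We construct (1) by thinning Poisson processes. The solution is then nondecreasing in the initial state, in $J$ and in $\mathcal E$. Gronwall's inequality gives $|\partial S_tF|\le e^{t(JP-I)}f$, so the sums below converge absolutely.

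Let $Z_r$ be a process with the same leak, with baseline $\mathcal E'$, and with jumps $w_k'$ at bounded rates $\lambda_r(k)$. Itô's formula for $U_r=S_{t-r}F$ gives Duhamel's identity

$$\begin{aligned}\mathbb EF(Z_t)-\mathbb ES_tF(Z_0)=\int_0^t\mathbb E\Big\{&(\mathcal E'-\mathcal E)\sum_i\partial_iU_r(Z_r)+\sum_k\lambda_r(k)\big[U_r(Z_r+w_k')-U_r(Z_r)\big]\\&-\sum_k\phi(Z_r(k))\Delta_kU_r(Z_r)\Big\}\,dr.\end{aligned}\tag{A1}$$

The bracket of the martingales $S_{t-r}F(V_r)$ and $S_{t-r}F'(V_r)$ gives, for a deterministic initial state,

$$\operatorname{Cov}(F(V_t),F'(V_t))=\int_0^t\mathbb E\sum_k\phi(V_r(k))\,\Delta_kS_{t-r}F(V_r)\,\Delta_kS_{t-r}F'(V_r)\,dr.\tag{A2}$$

The following objects are always defined with $\mathcal E=0$:

$$u_t(\xi)=\mathbb E_\xi V_t,\qquad\tau_t(i,\cdot)=\partial_iu_t(0),\qquad g_t(k,\cdot)=u_t(w_k).$$

A non-negative invariant kernel $K$ has equal row and column sums, which we denote by $|K|$. Thus $m_t=|\tau_t|$. Its rows and columns also have a common $\ell^2$ norm $\|K\|_2$. Its largest entry is $\|K\|_\infty$. Inequalities between kernels are entrywise.

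**Lemma 1.** *(a) The semigroup $S_t$ preserves saturating functions. Moreover $u_t(\xi)\le\xi\tau_t$, and*

$$\tau_{t+s}\le\tau_t\tau_s,\qquad\tau_t\le e^{t(JP-I)},\qquad e^{-t}JP\le g_t\le JP\tau_t,\qquad\tau_t=e^{-t}I+\int_0^te^{-r}g_{t-r}\,dr.\tag{A3}$$

*(b) If $|\partial F|\le f$, then $|\partial S_tF|\le\tau_tf$ and $|\Delta_kS_tF|\le(g_tf)(k)$. If also $|\partial^2F|\le K$, then*

$$|\partial_i\partial_jS_tF|\le(\tau_tK\tau_t^{\mathsf T})(i,j)+\kappa\int_0^t\sum_k\tau_r(i,k)\tau_r(j,k)(g_{t-r}f)(k)\,dr.\tag{A4}$$

*(c) If $F$ is saturating with summable $f$ and $K$, then $\mathbb E_VF(V_t)\le F(\mathbb E_VV_t)$. In particular,*

$$\psi(t+s;v)\le\psi(s;\psi(t;v)).\tag{A5}$$

*Proof.* Run the process $V_r$ and add two *layers* $D_r,D_r'$, started from $\xi,\xi'$ and driven by independent Poisson processes. A layer has baseline zero, and $D$ spikes at $k$ with rate $\phi(V(k)+D(k))-\phi(V(k))$. Then $V+D$ and $V+D'$ both solve (1).

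By concavity the rate of $D$ is at most $\phi(D(k))$. Hence $D\le B$ and $D'\le B'$, where $B,B'$ solve (1) with baseline zero and $V,B,B'$ are independent.

The spike rate of $V+D+D'$ exceeds $\phi(V+D+D')$ by $\Theta=-\nabla^2\phi(V;D,D')$, and $0\le\Theta\le\kappa BB'$ at each site. So (A1) gives

$$\nabla^2S_tF(V_0;\xi,\xi')=\mathbb E\nabla^2F(V_t;D_t,D_t')-\int_0^t\mathbb E\sum_k\Theta_r(k)\,\Delta_kS_{t-r}F(V_r+D_r+D_r')\,dr.\tag{A6}$$

This shows that saturating functions are preserved. In particular $u_t(\xi)\le\xi\tau_t$, which gives $g_t\le JP\tau_t$ and, with the Markov property, $\tau_{t+s}\le\tau_t\tau_s$. The exponential bound follows from $\phi(v)\le v$. The lower bound on $g_t$ follows by discarding all spikes, and the formula for $\tau_t$ follows by conditioning on the first spike.

For (b), observe that $|S_tF(V+\xi)-S_tF(V)|\le\mathbb EB_tf=u_t(\xi)f$. Then (A4) follows from (A6) and the independence of $B$ and $B'$.

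For (c), put $\bar V=\mathbb EV_t$. The $\theta$-derivative of $\mathbb EF(\theta V_t+(1-\theta)\bar V)$ is a sum of covariances between $V_t(i)$ and a nonincreasing function of $V_t$. By (A2), each is non-positive. ∎

Two consequences will be used often. By (A4) and Taylor's formula,

$$u_s(\xi)\ge\xi\tau_s-\frac\kappa2\int_0^s\sum_k(\xi\tau_r)(k)^2\,g_{s-r}(k,\cdot)\,dr.\tag{A7}$$

By (A1), for $J'\le J$,

$$\tau_t^{J'}\le\tau^J_t\le\tau_t^{J'}+(J-J')\int_0^t\tau_r^{J'}P\tau^J_{t-r}\,dr.\tag{A8}$$

## Appendix B: Decay of the critical response

Fix $d>4$ and put $\alpha=1+d/4$, so that $2<\alpha<d/2$. In this appendix constants depend only on $d$. Define

$$J_c=\sup\{J:\ m_t(J)<1\text{ for some }t\},\qquad\gamma=\lim_{t\to\infty}t^{-1}\log m_t .$$

By (A3) and (A8), $J_c\ge1$, and $\gamma<0$ exactly when $J<J_c$.

**Proposition 2.** *Assume (2). If $\kappa\sigma$ is small enough, then $J_c\le3/2$ and $\gamma(J_c)=0$. For $1/2\le J\le J_c$,*

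$$e^{\gamma t}\le m_t\le2e^{\gamma t},\qquad\|g_t\|_\infty+\|\tau_t-e^{-t}I\|_\infty\le C\sigma(1+t)^{-\alpha}.\tag{B1}$$

*Proof.* Set

$$\mathcal B=\kappa\int_0^\infty\!\!\int_0^\infty\|g_q\tau_r\|_\infty\,dq\,dr.$$

In Steps 1–3 we assume that $1/2\le J<\min(J_c,2)$ and that $\mathcal B\le\eta$, where $\eta$ is a small constant.

*Step 1: reversing submultiplicativity.* Start the process with potential $\epsilon$ at $i$ and zero elsewhere. By (A2),

$$\operatorname{Var}\big((V_t\tau_r)(k)\big)\le\epsilon\int_0^t\sum_j\tau_{t-q}(i,j)\,(g_q\tau_r)(j,k)^2\,dq.$$

Insert $\xi=V_t$ in (A7), take expectations, divide by $\epsilon$ and let $\epsilon\to0$. This gives

$$\tau_t\tau_s\le\tau_{t+s}+\frac\kappa2\int_0^t\!\!\int_0^s\|g_q\tau_r\|_\infty\;\tau_{t-q}\,g_q\,\tau_r\,g_{s-r}\;dr\,dq .$$

By (A3), $I+JP\le e\tau_1$, so $g_q\le e\tau_1\tau_q$. The error term is therefore at most a mixture, of total weight $4\mathcal B$, of products of six factors $\tau$ whose times sum to $t+s+2$.

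Apply this inequality repeatedly to the first two factors of each product. An application either removes one factor, or adds four factors and two units of time at a cost $4\mathcal B$.

A product that is reduced to one factor after $j$ additions has had $5j+1$ applications, and there are at most $32^j$ such histories. A product that is unfinished after $n$ applications has had at least $n/5$ additions. Since $m_r\le e^r$, the unfinished products have total row sum at most $e^{t+s}2^n(4e^2\mathcal B)^{n/5}$, which tends to zero. Hence

$$\tau_t\tau_s\le\sum_{j\ge0}(128\mathcal B)^j\tau_{t+s+2j}\le(I+N)\,\tau_{t+s},\qquad N=\sum_{j\ge1}(128\mathcal B)^je^{2j(JP-I)}.\tag{B2}$$

We have $|N|\le C\mathcal B$. Thus $m_t$ is submultiplicative and $m_t/(1+C\mathcal B)$ is supermultiplicative, so

$$e^{\gamma t}\le m_t\le(1+C\mathcal B)e^{\gamma t}.\tag{B3}$$

*Step 2: dissipation over doubled times.* Let $\mu_t=\tau_t/m_t$, which is doubly stochastic. For $f,f'\in\ell^2$ put

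$$\mathcal D_K(f,f')=\sum_{i,j}K(i,j)(f(i)-f'(j))^2 .$$

For doubly stochastic $K$, the minimum over $f'$ is $\|f\|^2-\|fK\|^2$, attained at $f'=fK$. The triangle inequality gives

$$\mathcal D_{P^n}(f,f)\le n^2\mathcal D_P(f,f)=2n^2\langle f,Lf\rangle,\qquad\mathcal D_{N\mu_t}(f,f')\le2\mathcal D_N(f,f)+2|N|\mathcal D_{\mu_t}(f,f').$$

Since $\mu_t\mu_s\le(I+N)\mu_{t+s}$, it follows that

$$\mathcal D_{\mu_t\mu_s}(f,f')\le(1+C\eta)\mathcal D_{\mu_{t+s}}(f,f')+C\eta\langle f,Lf\rangle.\tag{B4}$$

Also $I+P\le C\mu_1$, so for $t\ge1$,

$$\langle f,Lf\rangle\le\mathcal D_{P\mu_{t-1}}(f,f')+\mathcal D_{\mu_{t-1}}(f,f')\le C\mathcal D_{\mu_1\mu_{t-1}}(f,f').$$

Combine this with (B4) at $f'=f\mu_t$ and absorb the last term of (B4). We obtain

$$\langle f,Lf\rangle\le C\big(\|f\|^2-\|f\mu_t\|^2\big)\qquad(t\ge1).\tag{B5}$$

Now use (B4) with $s=t$ and $f'=f\mu_{2t}$, and bound its last term by (B5). For any prescribed $\theta\in(0,1)$, if $\eta$ is small enough,

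$$\|f\mu_{2t}\|^2\le\theta\|f\|^2+(1-\theta)\|f\mu_t^2\|^2\qquad(t\ge1).\tag{B6}$$

*Step 3: use of the spectrum.* Fix $\lambda\le1/2$. For a probability vector $f$, put $X(f)=(\|f\|^2-\sigma\lambda^{d/2})_+$. The spectral projection of $L$ on $[0,\lambda]$ has entries of modulus at most $\rho([0,\lambda])$. Hence $\langle f,Lf\rangle\ge\lambda X(f)$.

By (B5), (B6) and induction, $X(f\mu_{2^n})\le r_nX(f)$ for every probability vector $f$, where

$$r_0=1-c\lambda,\qquad r_{n+1}=\theta+(1-\theta)r_n^2 .$$

Note that $1-r_{n+1}=(1-\theta)(1+r_n)(1-r_n)$. Put $\beta=2\alpha/d<1$, and fix $\theta\le2^{-\alpha-3}$ with $2(1-\theta)>2^\beta$. The gap $1-r_n$ grows by a factor of at least $2^\beta$ at each step until it exceeds a constant. After a bounded number of further steps, $r_n\le2\theta$. Thus $r_n\le2\theta$ whenever $\lambda\ge C2^{-\beta n}$.

Let $y_n=\|P\mu_{2^n}\|_2^2$, which is at most $\sigma$. For large $n$, take $\lambda=C2^{-\beta n}$ and let $f$ be a row of $P\mu_{2^n}$. Since $\mu_{2t}\le(1+C\eta)\mu_t^2$,

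$$y_{n+1}\le C\sigma2^{-\alpha n}+4\theta y_n .$$

Therefore $y_n\le C\sigma2^{-\alpha n}$. By (A3) and (B3), both $\|P\tau_t\|_2^2$ and $\|\tau_t-e^{-t}I\|_2^2$ are at most $C\sigma(1+t)^{-\alpha}$ for all $t$. Next,

$$\|P\tau_{2t}\|_\infty\le2\sigma e^{-t}+\|P\tau_t\|_2\,\|\tau_t-e^{-t}I\|_2\le C\sigma(1+t)^{-\alpha}.$$

With (A3) this proves (B1). Since $\alpha>2$, it also gives $\mathcal B\le C\kappa\sigma$, which is at most $\eta/2$ when $\kappa\sigma$ is small.

*Step 4: continuity.* At $J=1/2$ we have $m_t\le e^{-t/2}$, so $\mathcal B\le2\kappa\sigma$. By (A8) and dominated convergence, $\mathcal B$ is continuous in $J<J_c$. It cannot take values in $(\eta/2,\eta]$, so Steps 1–3 apply throughout $[1/2,\min(J_c,2))$.

In this range, (A7) gives $|g_t|\ge Jm_t-C\kappa\sigma$ for $t\le1$. Since $m_t'=|g_t|-m_t$, we get $m_1\ge e^{J-1}-C\kappa\sigma$. Comparison with (B3) yields $J_c\le1+C\kappa\sigma$. The bounds pass to $J_c$ by continuity. There $1\le m_t\le2$, so $\gamma=0$. ∎

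Consider a product of at most four kernels $\tau$, $g$ or their transposes that contains at least one $g$, and let $t$ be its longest time. By (B1),

$$\text{every entry of the product is at most }C\sigma(1+t)^{-\alpha}.\tag{B7}$$

## Appendix C: Derivation of the effective dynamics

We now work along sequences with $T\to\infty$, $\delta=O(1/T)$ and $0\le\mathcal E=O(T^{-2})$. All times are $O(T)$. A superscript $c$ refers to $J=J_c$ and $\mathcal E=0$. Constants may depend on the model and on the implied bounds, except that constants multiplying $\sigma$ depend only on $d$.

Iterating (A8) gives $m_t\le C$ and $\|\tau_t\|_\infty\le C(1+t)^{-\alpha}$. Indeed, the $n$th term has weight $(\delta t)^n/n!$, and one of its $n+1$ critical factors has time at least $t/(n+1)$. From (A1) and (A7), for $v=O(1/T)$,

$$\psi(t;v)=m_t^cv+O(t/T^2).\tag{C1}$$

### 1. Dilute states

Call a sequence of kernels $G=G_T$ *tame, of range $R\le\infty$*, if $0\le G\le\int_0^RG_r\,dr$ for invariant kernels $G_r\ge0$ with the following properties:

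- $|G_r|\le C$ and $\|G_r\|_\infty\le C(1+r)^{-\alpha}$.
- For each $r_0$, all $G_r$ with $r\le r_0$ are bounded by one summable invariant kernel that does not depend on $T$.

Let $G,G'$ be tame. Bound the factor with the longest time by its largest entry, and use $\alpha>2$. For each fixed $i$ this gives

$$\lim_{\Omega\uparrow\Gamma}\sup_T\sum_{j\notin\Omega}G(i,j)G'(o,j)=0,\qquad\|\tau^c_qG(\tau_q^c)^{\mathsf T}\|_\infty\le C(1+q)^{1-\alpha},\tag{C2}$$

where $\Omega$ runs over finite sets. In the same way,

$$\|GG'G^{\mathsf T}\|_\infty=o(T)\quad\text{if }G\text{ has range }O(T).\tag{C3}$$

A sequence of invariant random states $Z$ is *dilute* if $\mathbb EZ(o)=O(1/T)$ and there is a tame $G'$ such that

$$|\operatorname{Cov}(F(Z),F'(Z))|\le T^{-1}f^{\mathsf T}G'f'\qquad\text{whenever }|\partial F|\le f,\ |\partial F'|\le f'.$$

By (A2), the state $V_t$ started from a constant of size $O(1/T)$ is dilute, with $G'=C\int_0^tg_r^{\mathsf T}g_r\,dr$.

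Call $F$ *local* if $F(0)=0$ and its bounds $f,K$ have finite support. Let $F_i$ be its translate to $i$, and put

$$\dot F_s(V)=\sum_i\partial_oS_sF_i(V).$$

By Lemma 1, $|\dot F_s|\le C$ and $|\partial_j\dot F_s|\le G(o,j)$ with $G$ tame of range $s+1$. By invariance,

$$\partial_v\mathbb ES_sF(\theta Z+v)=\mathbb E\dot F_s(\theta Z+v),\qquad\partial_\theta\mathbb ES_sF(\theta Z+v)=\mathbb E\big[Z(o)\dot F_s(\theta Z+v)\big].\tag{C4}$$

Finally, put $M_t(\xi)=|u^c_t(\xi)|$ and $Q=\int_0^\infty\tau^c_r(\tau_r^c)^{\mathsf T}dr$. The derivatives $\partial_iM_t(V)=\sum_j\partial_iu_t^c(V)(j)$ make sense for every state $V$.

### 2. The conserved quantity

**Lemma 3.** *There is an invariant saturating function $h$ on summable states, with $h(0)=0$, $\partial_oh(0)=1$ and $|\partial^2h|\le2\kappa Q$, that has the following property. Let $F$ be local, let $s\to\infty$, and let $W$ be an invariant random state with $\mathbb EW(o)=O(1/T)$. Then, for every summable $\xi$,*

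$$\mathbb E\dot F_s(W+\xi)-\partial_oh(\xi)\,\mathbb E\dot F_s(W)\to0.\tag{C5}$$

*In particular, $\partial_iM_s(\xi)/m_s^c\to\partial_ih(\xi)$.*

*Proof.* Call $(H_r)_{r\ge0}$ a *harmonic family* if its members are invariant functions of summable states such that:

- $H_r(0)=0$ and $H_r=S^c_qH_{r+q}$ for all $r,q\ge0$;
- $\|H\|:=\sup_{r,i,\xi}|\partial_iH_r(\xi)|<\infty$;
- $|\partial^2H_r|\le K_r$, where $\sup_r\|\tau^c_qK_r(\tau^c_q)^{\mathsf T}\|_\infty\to0$ as $q\to\infty$.

Harmonic families form a vector space. We first show that its dimension is at most one.

Apply (A6) to $H_{r+q}$ and let $q\to\infty$. This gives $|\partial^2H_r|\le2\kappa\|H\|Q$. Put $n_r=\partial_oH_r(0)$. Run a critical process $V$ with one layer $D\le B$ started from $\xi$. Then

$$\begin{aligned}|H_r(V_0+\xi)-H_r(V_0)|&=\big|\mathbb E[H_{r+q}(V_q+D_q)-H_{r+q}(V_q)]\big|\\&\le2|n_{r+q}||\xi|+2\kappa\|H\|\,\mathbb E\big[(V_q+B_q)QB_q^{\mathsf T}\big].\end{aligned}$$

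Recall that $V$ and $B$ are independent. The contribution of their means to the last expectation tends to zero by (C2). By (A2) and (B7), the remaining contribution is

$$\int_0^\infty\sum_k\operatorname{Var}\big((B_q\tau^c_s)(k)\big)\,ds\le2|\xi|\iint\|g^c_{q'}\tau^c_s\|_2^2\,dq'\,ds\le C\sigma|\xi| .$$

Thus $\|H\|\le2\liminf_q|n_q|+C\kappa\sigma\|H\|$. For small $\kappa\sigma$,

$$\|H\|\le4\liminf_{q\to\infty}|n_q|.\tag{C6}$$

Given two families, some nontrivial linear combination has $n_q\to0$ along a sequence. By (C6) that combination vanishes. So the dimension is at most one.

The time shift by $q$ therefore multiplies a nonzero family by a scalar $c(q)$, and $c(q+q')=c(q)c(q')$. Boundedness and (C6) force $|c(q)|=1$. Hence $c(q)=c(q/2)^2=1$, and harmonic families are constant in time.

Now let $W_r$ be the process started from $W$. For integer $r$ define

$$H_r^T(\xi)=\sum_i\mathbb E\big[S_{s-r}F_i(W_r+\xi)-S_{s-r}F_i(W_r)\big].$$

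These functions have uniformly bounded gradients and uniformly tame second-derivative bounds. Along a subsequence, they converge pointwise together with their gradients.

Let $D$ be the layer over $W_{r+\cdot}$ started from $\xi$, and let $B^c$ be the critical process driven by the same noise as $D$. At each site their rates differ by at most $|D-B^c|+\kappa WD$. The layer is dominated by a process independent of $W$, so Gronwall's inequality gives $\mathbb E|D_q-B^c_q|=O(1/T)$ for fixed $q$. Since $B^c$ is independent of $W$, it follows that $H_r^T=S_q^cH^T_{r+q}+o(1)$.

Each subsequential limit thus extends to a harmonic family. The condition on $K_r$ follows from (C2) and Fatou's lemma.

Take $F(V)=V(o)$ and $W=0$ at the critical point. The limit is saturating, and it is nonzero because $m_s^c\ge1$. Normalize it to obtain $h$. Every other limit is a multiple of $h$, and this is (C5). ∎

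### 3. Reduction to a single number

**Lemma 4.** *Let $Z$ be dilute. Let $\Psi=\Psi_T$ be uniformly bounded, with $|\partial_j\Psi|\le G(o,j)$ for a tame $G$ of range $O(T)$. If $\mathbb E\Psi(Z+\xi)\to0$ for every finitely supported $\xi$, then $\mathbb E[Z(o)\Psi(Z)]=o(1/T)$.*

*Proof.* Fix a finite set $\Omega$ and $R>0$, and let $Z'$ be the restriction of $Z$ to $\Omega^c$. For $\xi\in[0,R]^\Omega$, the mean of $\Psi(\xi+Z')$ tends to zero, because $\mathbb E|Z-Z'|\to0$. Its variance tends to zero by (C3).

These functions of $\xi$ are uniformly Lipschitz, so $\Xi=\sup_{\xi\in[0,R]^\Omega}|\Psi(\xi+Z')|$ satisfies $\mathbb E\Xi\to0$. Also $|\partial_j\Xi|\le G(o,j)1_{j\notin\Omega}$. Therefore

$$T\,\mathbb E[Z(o)\Xi]\le o(1)+\sum_{j\notin\Omega}G(o,j)G'(o,j).$$

We have $|\Psi(Z)|\le\Xi$ unless $\max_\Omega Z>R$. That event contributes at most

$$CTR^{-1}\sum_{j\in\Omega}\mathbb EZ(o)Z(j)\le C|\Omega|/R .$$

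Let $T\to\infty$, then $R\to\infty$, then $\Omega\uparrow\Gamma$, and use (C2). ∎

Define the *effective potential* of a dilute state by

$$v_*(Z)=\frac{\mathbb Eu^c_{\sqrt T}(Z)(o)}{m^c_{\sqrt T}}=\int_0^1\mathbb E\big[Z(o)\,h_T'(\theta Z)\big]\,d\theta,\qquad h_T'=\frac{\partial_oM_{\sqrt T}}{m^c_{\sqrt T}}.\tag{C7}$$

**Lemma 5.** *If $Z$ is dilute, $F$ is local and $s\to\infty$, then $\mathbb ES_sF(Z)=S_sF(v_*(Z))+o(1/T)$.*

*Proof.* Interpolate through $W_\theta=\theta Z+v_\theta$, where $v_\theta=v_*(Z)-v_*(\theta Z)\ge0$. By (C4),

$$\frac d{d\theta}\mathbb ES_sF(W_\theta)=\mathbb E[Z(o)\Psi(\theta Z)],\qquad\Psi(V)=\dot F_s(V+v_\theta)-h_T'(V)\,\mathbb E\dot F_s(W_\theta).$$

By (A4), $\mathbb E|h_T'(\theta Z+\xi)-h_T'(\xi)|=O(T^{-1/2})$. Lemma 3 then gives $\mathbb E\Psi(\theta Z+\xi)\to0$. By Lemma 4, the derivative is $o(1/T)$ for each $\theta>0$. It is $O(1/T)$ uniformly in $\theta$, so we may integrate. ∎

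### 4. The network seen from an active neuron

**Lemma 6.** *There is a probability measure $\Pi$ on states with the following property. If $V=V_r$ is started from a constant of size $O(1/T)$ and $r\to\infty$, then*

$$\mathbb E[V(o)\chi(V)]=\psi(r)\int\chi\,d\Pi+o(1/T)$$

*for every bounded continuous function $\chi$ of finitely many coordinates. Moreover $V(o)>0$ almost surely under $\Pi$, and $\int(VQ)(i)\,d\Pi\le C\sigma$ for all $i$.*

*Proof.* First let $\chi$ be smooth and compactly supported in finitely many coordinates, including $o$. Then $F=V(o)\chi$ is local. Choose a sequence of times $q\to\infty$ along which $\dot F_q^c(0)/m_q^c$ has a limit $\Lambda$.

For fixed $q$ and $v=O(1/T)$, Eqs. (A1) and (A4) give $S_qF(v)=v\dot F_q^c(0)+O(T^{-2})$. Let $q$ move along the chosen sequence slowly enough that this error, and the error in (C1), remain $o(1/T)$. Apply Lemma 5 to $Z=V_{r-q}$ with $s=q$, once for $F$ and once for $V(o)$. We obtain

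$$\mathbb EF(V_r)=\Lambda\psi(r)+o(1/T),$$

and $\Lambda$ does not depend on the sequence of parameters.

If $T\psi(r)\to0$, the first claim is trivial. If $T\psi(r)$ is bounded below, the laws of $V$ biased by $V(o)$ are tight, because $\mathbb EV(o)V(j)=O(1/T)$. The numbers $\Lambda$ identify a unique limit $\Pi$.

The second case occurs at the critical point with $v=1/T$ and $r=\sqrt T$. There $\psi\le2v$ at all times, and $\psi(r)\ge(1-o(1))v$ by (C1). From (A2) and Fatou's lemma,

$$\int V(j)\,d\Pi\le2\int_0^\infty\big((g^c_q)^{\mathsf T}g_q^c\big)(o,j)\,dq.$$

With (B7), this gives the bound on $VQ$.

Finally, if $V(o)<\epsilon$, then each earlier spike contributes less than $\epsilon$ to $V(o)$. Hence

$$\mathbb E[V(o);V(o)<\epsilon]\le ve^{-r}+2v\sum_i\min(\epsilon,J_cP_{io}).$$

The sum tends to zero with $\epsilon$, so $\Pi(V(o)=0)=0$. ∎

Extend $\partial_ih$ and $\Delta_oh$ to all states by monotone limits. Let $\chi$ be bounded and continuous on $[0,\infty)$, let $\xi$ be summable, let $\theta\in[0,1]$ and let $t\to\infty$. In the setting of Lemma 6 we claim that

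$$\begin{aligned}&\mathbb E\big[V(o)\chi(V(o))\,\partial_iM_t(\theta V+\xi)\big]\\&\qquad=\psi(r)\,m^c_t\int\chi(V(o))\,\partial_ih(\theta V+\xi)\,d\Pi+O(t/T^2)+o(1/T).\end{aligned}\tag{C8}$$

To see this, restrict $V$ to a finite set $\Omega$ inside $M_t$. By (A4), the cost is at most

$$\sum_{j\notin\Omega}G(i,j)\,\mathbb EV(o)V(j)\le\frac{Ct}{T^2}+\frac1T\sum_{j\notin\Omega}G(i,j)G'(o,j),$$

where $G$ is tame of range $t$. Lemmas 3 and 6 apply to the restricted expression, since equicontinuity makes the convergence in Lemma 3 locally uniform. Letting $\Omega\uparrow\Gamma$ and using (C2) proves (C8).

The same proof applies to two independent copies $V,V'$, with weight $V(o)V'(o)\chi(V(o),V'(o))$ and argument $V+V'+\xi$. The main term then contains $\psi(r)^2$ and $\Pi\otimes\Pi$, and the errors gain a factor $1/T$.

### 5. The renormalized Riccati equation

Let

$$\chi_1(v)=\frac{\phi(v)}v,\qquad\chi_2(v,v')=\frac{\phi(v)+\phi(v')-\phi(v+v')}{vv'}.$$

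Both extend to bounded continuous functions of non-negative arguments. By admissibility, both are strictly positive for positive arguments. With $w_o$ and $\Delta_o$ taken at $J_c$, define

$$\begin{aligned}\frac1A&=\int_0^1\!\!\int\partial_oh(\theta V)\,d\Pi\,d\theta,\\a&=A\int\chi_1(V(o))\sum_iP_{oi}\,\partial_ih(V+w_o)\,d\Pi,\\b&=\frac A2\iint\chi_2(V(o),V'(o))\,\Delta_oh(V+V')\,d\Pi\,d\Pi .\end{aligned}$$

We have $\partial_ih(V)\ge\max\{0,1-2\kappa(VQ)(i)\}$. By Lemma 6 and (B7), each factor involving $h$ has mean at least $1-C\kappa\sigma$. Since $V(o)>0$ almost surely, $A$, $a$ and $b$ are finite and positive.

**Proposition 7.** *Suppose that $T\delta\to x$, $T^2\mathcal E\to y$, $Tv\to z$ and $t/T\to s\in(0,\infty)$, with $x,y,z$ finite. Then $T\psi(t;v)\to Y(s;Az)$, where $Y$ solves (4).*

*Proof.* By (C7) and (C8), $v_*(V_r)=\psi(r)/A+o(1/T)$. Lemma 5 therefore gives

$$\psi(r+r';v)=\psi\big(r';\psi(r;v)/A\big)+o(1/T)\qquad(r,r'\to\infty).\tag{C9}$$

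Take the critical point, $v=1/T$ and $r=r'=\sqrt T$. By (C1), $m^c_{2r}-(m^c_r)^2/A\to0$. Since $1\le m_r^c\le2$, this implies $\limsup m_r^c\le A\le\liminf m^c_r$. Thus $m_r^c\to A$.

Next consider a short step $t=\eta T$ with $\eta\le1$ fixed. By (C1), $T\psi(r)=Az+O(\eta)+o(1)$ when $r\le t$ and $r\to\infty$. At the critical point, (A6) and invariance give, for independent copies $V,V'$,

$$2\psi^c(t;v)-\psi^c(t;2v)=\int_0^t\mathbb E\big[V_r(o)V_r'(o)\,\chi_2(V_r(o),V_r'(o))\,\Delta_oM_{t-r}(V_r+V_r')\big]\,dr.$$

This is at most $Ctv^2$. By the two-copy form of (C8), it equals $2bt(Av)^2+(O(\eta^2)+o(1))/T$. Insert these estimates in the telescoping sum

$$m_t^cv-\psi^c(t;v)=\sum_{j\ge1}2^{j-1}\big[2\psi^c(t;2^{-j}v)-\psi^c(t;2^{1-j}v)\big].$$

Use the asymptotic formula when $2^j\le\eta^{-1/2}$ and the upper bound otherwise. The result is

$$T\psi^c(t;v)=Az-\eta b(Az)^2+O(\eta^{3/2})+o(1).$$

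Away from the critical point, (A1) and invariance give

$$\psi(t;v)-\psi^c(t;v)=\int_0^t\mathbb E\Big[\mathcal E\,\partial_oM_{t-r}(V_r)+\delta\,\phi(V_r(o))\sum_iP_{oi}\,\partial_iM_{t-r}(V_r+w_o)\Big]dr+O(T^{-2}).$$

By (A4), $\mathbb E\partial_oM_{t-r}(V_r)=m^c_{t-r}+O(\eta)$. The second term is evaluated by (C8). With $Y_0=Az$, we obtain

$$T\psi(\eta T;v)=Y_0+\eta\,(Ay+axY_0-bY_0^2)+O(\eta^{3/2})+o(1),$$

uniformly for bounded $z$.

By (C9), successive steps form Euler's scheme for (4). The iterates are bounded by (C1), so the accumulated error is $O(\eta^{1/2})+o(1)$. Let $T\to\infty$ and then $\eta\to0$. ∎

## Appendix D: Derivation of the Widom scaling form

We now prove Theorem 1.

### 1. Linear response

Take $T=t$ and $v=z/t$. By (A7), $\psi(t;v)=m_tv+O(tv^2)$. Proposition 7 and the limit $z\to0$ give statement (ii).

Now let $\mathcal E=0$ and $J<J_c$. Then $\psi(t;v)\le vm_t$, which decays exponentially. For $J\ge1/2$, Eqs. (A7) and (B1) also give

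$$\psi(t;v)\ge e^{\gamma t}v(1-Cv/|\gamma|).$$

By monotonicity in $v$, the decay rate is exactly $|\gamma|$ for every $v>0$. Compare (B1) with statement (ii) at $t=s/|\delta|$, and let $s\to\infty$. This gives $\gamma/\delta\to a$, which is statement (iii).

### 2. Strong initial stimulation

For statement (i), put $T=(t^{-1}+|\delta|+\sqrt{\mathcal E})^{-1}$. Passing to a subsequence, we may assume that $T\delta\to x$, $T^2\mathcal E\to y$ and $t/T\to s\in[1,\infty]$. We must show that $T\psi(t)\to Y(s;\infty)$. For $s=\infty$, this means the largest zero $Y_*$ of the right side of (4).

Choose $K>4\sup\{\mathcal F(x',y'):|x'|\le1,\ 0\le y'\le1\}$. By Proposition 7 and compactness, there is $r_0$ such that

$$r\psi(r;K/r)\le K/4\qquad\text{for }r_0\le r\le T .$$

Since $\psi(r;\cdot)$ is concave and nondecreasing, (A5) gives

$$2r\psi(2r)\le\tfrac12\max\{K,\,r\psi(r)\}.$$

Hence $\psi(r)\le C/r$ on $[r_0,T]$.

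Suppose that $s<\infty$. By (A5), $\psi(t)\le\psi(t-\eta T;C/(\eta T))$ for small fixed $\eta$. Proposition 7 gives $\limsup T\psi(t)\le Y(s-\eta;\infty)$. By monotonicity, $\liminf T\psi(t)\ge Y(s;Az)$ for every $z$. Let $\eta\to0$ and $z\to\infty$.

### 3. Long times

Suppose that $s=\infty$, and fix an integer $n$. By (A5) and (C1), there is $C'>Y(n;\infty)$ with $\psi\le C'/T$ on $[T,(n+1)T]$. Proposition 7 gives $T\psi(nT;C'/T)\le Y(n;\infty)$ for large $T$. By (A5) and induction, $T\psi\le Y(n;\infty)$ at all times after $(n+1)T$. Letting $n\to\infty$ gives $\limsup T\psi(t)\le Y_*$.

If $y>0$, the matching lower bound follows from $\psi(t)\ge\psi(nT;0)$ and $Y(n;0)\to Y_*$. If $y=0$ and $x=-1$, then $Y_*=0$ and there is nothing to prove.

The remaining case is $y=0$ and $x=1$, where $Y_*=a/b$. By monotonicity we may take $\mathcal E=0$. We will bound the network from below by a state that stays dilute forever.

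*A damped network.* By statement (ii), there is $s_0$ such that $m_{s_0T}(J)\ge4$ for large $T$. Multiply the firing rate by $1-\zeta\delta$. By (A1), this lowers $m_{s_0T}$ by at most $C\zeta$, so it remains at least $3$ for a small fixed $\zeta>0$.

After a change of the unit of potential, the damped rate is admissible with curvature at most $2\kappa$. Proposition 2 therefore applies to it. Since its linear response exceeds $2$, its critical synaptic strength is smaller than $J$.

Let $Z_r=\sum_{l=1}^NZ_r^l$ be a sum of independent *critical* damped networks, each started from $v_0/N$. Here

$$v_0=\frac{\zeta\delta}{2\kappa'},\qquad\kappa'=\frac{\max(1,\kappa)}{\phi(1)}.$$

By (B1), $\mathbb EZ^l_r(o)\le2v_0/N$ for all $r$. Apply (A2) to the joint process. It shows that $Z_r$ is dilute uniformly in $r$ and $N$, with covariance kernel $2v_0\int_0^\infty\tilde g_q^{\mathsf T}\tilde g_q\,dq$, where $\tilde g$ belongs to the damped network.

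*Comparison.* We have $\phi(v)+\phi(v')-\phi(v+v')\le\min(v',\kappa vv')\le\kappa'\phi(v)v'$. Telescoping gives

$$\sum_l\phi(v_l)-\phi\Big(\sum_lv_l\Big)\le\kappa'\sum_{l\ne l'}\phi(v_l)v_{l'}.$$

Let $U_r=u_{t-r}(\cdot)(o)$, computed in the original network at strength $J$. This function is saturating, and the jumps of $Z$ are smaller than $w_k$. Put

$$I_r=\mathbb E\sum_{k,l}\phi(Z^l_r(k))\,\Delta_kU_r(Z_r).$$

By (A1),

$$\frac d{dr}\mathbb EU_r(Z_r)\le-\zeta\delta\,I_r+\kappa'\sum_k\sum_{l\ne l'}\mathbb E\big[\phi(Z_r^l(k))\,Z_r^{l'}(k)\,\Delta_kU_r(Z_r)\big].$$

In the last term, bound $\Delta_kU_r(Z_r)$ by $\Delta_kU_r(Z_r-Z_r^{l'})$. The factor $Z_r^{l'}(k)$ is then independent of the rest, and its mean is at most $2v_0/N$. Afterwards restore $Z_r^{l'}$ to the argument. By (A4), this costs $O(1/N)$ in total, with a constant depending on $t$.

The derivative is therefore at most $(2\kappa'v_0-\zeta\delta)I_r+O(1/N)=O(1/N)$. Since $v\ge v_0$ for small $\delta$, the state $Z=Z_{t-nT}$ satisfies

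$$\psi(t)\ge\mathbb Eu_{nT}(Z)(o)-O(1/N).$$

Choose $N$ so large that this error is at most $T^{-2}$ and that $\mathbb EZ(o)\ge v_0/2$. The latter is possible because the critical linear response is at least one. By (C7), (A4) and (B7),

$$v_*(Z)\ge\mathbb EZ(o)-C\kappa\sigma v_0-O(T^{-3/2})\ge v_0/4 .$$

Lemma 5 and Proposition 7 now give

$$\liminf T\psi(t)\ge Y\big(n;A\zeta/(8\kappa')\big).$$

The right side tends to $a/b$ as $n\to\infty$. This proves (6).

### 4. Firing rates

Equation (1) gives $\psi'=\mathcal E-\psi+J\nu$ and $|\nu'|\le\mathcal E+(1+J)\psi$. For fixed $r\in(0,1]$, Eq. (6) shows that $\psi(t+r)-\psi(t)=o(1/T)$. Integrating the first identity over $[t,t+r]$ therefore gives

$$\limsup T\,|J\nu(t)-\psi(t)|\le Cr .$$

Let $r\to0$. This completes the proof of Theorem 1. ∎

## Appendix E: Failure of mean-field scaling

We prove Theorem 2. Suppose that both properties hold at some $J_c$. Then $m_t(J)\le C$ for all $t$ and all $J\le J_c$. By hypothesis, we can choose sets $\Omega$ and times $t\to\infty$ with

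$$|\Omega|=o(t^2),\qquad t\,\Phi(\Omega)\to0 .$$

Take $\mathcal E=0$ and $J\in[J_c-1/t,J_c]$. Start from $\xi=\epsilon1_\Omega/|\Omega|$ with $\epsilon\le1$, and let $F(V)=\sum_{i\in\Omega}V(i)$.

*The activity in $\Omega$ has small variance.* From any state $V$, we have $\mathbb EV_{s/2}\le e^{-s/2}V+J_c\sup\phi$. Lemma 1 and the assumed critical decay give

$$S_sF(V)\le C|\Omega|/s+Ce^{-s/2}|V|.$$

Also $S_sF(V)\le C|V|$. By (A2), the variance of $F(V_t)$ given $V_{t-s}$ is at most $Cs|V_{t-s}|$, and $\mathbb E|V_{t-s}|^2\le C\epsilon t$. Multiply the two bounds on $S_sF$ and take $s=|\Omega|^{1/2}+t^{1/2}$. Uniformly in $\epsilon$ and $J$,

$$\mathbb EF(V_t)^2\le C\epsilon\big(s+|\Omega|/s+te^{-s/2}\big)=o(\epsilon t).$$

*It is therefore insensitive to $J$.* By (A1), saturation, the Cauchy–Schwarz inequality and (A2),

$$\partial_J\mathbb EF(V_t)\le\frac1J\int_0^t\mathbb E\sum_k\phi(V_r(k))\,\Delta_kS_{t-r}F(V_r)\,dr\le C\sqrt{\epsilon t\operatorname{Var}F(V_t)}=o(\epsilon t).$$

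Integrating over $J$ gives

$$\mathbb E^{J_c}F(V_t)\le\epsilon\,m_t(J_c-1/t)+o(\epsilon).$$

*Almost all activity stays in $\Omega$.* Discard all input to neurons outside $\Omega$. The resulting process is supported in $\Omega$ and lies below $V$. Its mean at each site is at most $C\epsilon/|\Omega|$. Applying (A1) to the total potential gives

$$\mathbb E^{J_c}F(V_t)\ge|u^c_t(\xi)|-C\epsilon t\,\Phi(\Omega).$$

Divide the last two displays by $\epsilon$ and let $\epsilon\to0$. We find that $m_t(J_c)-m_t(J_c-1/t)\to0$ along the chosen times. Statement (ii) says that this difference tends to $A(1-e^{-a})>0$, which is a contradiction. ∎
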